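\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theassumption}{B\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\cH}{\mathcal{H}_\rho}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for the Adaptive SGHMC Algorithm\\
of the Stochastic Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Sun and Liang train a stochastic neural network by adaptive stochastic
gradient Hamiltonian Monte Carlo (SGHMC). Their convergence theorem bounds the
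mean square error of the parameters and the 2-Wasserstein error of the latent
variables. However, its proof requires a long Lyapunov computation for the coupled
recursion, a change of measure and a transport-entropy inequality. We give a short
proof that needs none of these. It covers all step size constants and yields a
stronger Wasserstein bound, which tends to zero along the iterations. It also shows
that the Poisson equation assumption of the theorem forces the parameter update to
be free of the latent variables. We show that a restriction of this kind cannot be
avoided with the prescribed step sizes, and prove a version without it for smaller
parameter steps.
\end{abstract}

\section{Introduction}

The stochastic neural network (StoNet) of Liang, Sun and Liang \cite{LSL} performs
sufficient dimension reduction by treating its hidden layers as latent variables.
For a fixed dataset, let $z$ collect these variables, let $\theta$ collect the
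weights, and let $H(z,\theta)$ be the complete data score. Training amounts to
finding a root $\theta^*$ of the mean field
\[
h(\theta)=\int H(z,\theta)\,\pi(z|\theta)\,dz .
\]
The algorithm of \cite{LSL} alternates an SGHMC step for $z$, of size $\epsilon_k$,
with a stochastic approximation step for $\theta$, of size $\gamma_k$. Its
convergence theorem has two parts, Theorems 3.1 and 3.2 of \cite{LSL}. The first
states that $\E\|\theta_k-\theta^*\|^2=O(\gamma_k)$, and the second bounds the
2-Wasserstein distance from the sampler to its target. We take this pair as the
main theorem of \cite{LSL}.\footnote{Theorems 2.1 and 2.2 of \cite{LSL} compare the
StoNet with a deterministic network for large samples. They are not needed for the
convergence theorem and are not treated here. As printed, Theorem 2.1 lacks a
normalization: with one hidden unit and $\Theta=\{0\}$, the two averaged
log-likelihoods differ by $-\frac12\log(2\pi\sigma_{n,1}^2)-\frac12+o_p(1)$, which
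diverges.}

The original proof first bounds the second moments of the position, velocity and
parameter by a joint Lyapunov function. It then invokes the stochastic approximation
argument of \cite{Deng,BMP}. Finally, following \cite{Gao}, it compares the sampler
with the underdamped Langevin diffusion through Girsanov's theorem, exponential
moment bounds and the inequality of \cite{BV}, and applies the contraction theorem
of Eberle, Guillin and Zimmer \cite{EGZ} to the diffusion.

We keep only the last ingredient, which defines the first term of the bound and
involves no discretization, gradient noise or adaptation. Two observations replace
the rest. First, the sampler hardly moves in a fixed number of small steps, so
summing the assumed Poisson equation over those steps gives $H=h$. Second, on a time
window of fixed length, the discretization error is controlled by the second moment
of the sampler, which is in turn controlled by its distance from the diffusion. This
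distance therefore satisfies a closed recursion, and stability of the sampler comes
out as a consequence.

\paragraph{Our contribution} has three parts. (i) We prove both parts of the theorem,
with the hypotheses read as in Section \ref{sec:ass}, without a Lyapunov function for
the discrete sampler. (ii) We improve the Wasserstein bound, whose right side diverges
as $k\to\infty$, to one of order $\epsilon_k^{1/4}$. (iii) We describe the scope of the
theorem. The first part has such a short proof because its Poisson equation assumption
is very restrictive, and the score of a StoNet does not satisfy it. Our general
Wasserstein estimate does not use that assumption, and Section \ref{sec:scope} applies
it to updates that do depend on $z$.

\paragraph{Other related works.} The closest argument is that of Chau and R\'asonyi
\cite{CR}, who already avoid \cite{BV} by combining synchronous coupling on time
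windows with \cite{EGZ}. We take this plan from them. They treat a fixed potential and
a constant step, and need uniform second and fourth moment bounds for the chain.
Akyildiz and Sabanis \cite{AS} obtain the order $\epsilon^{1/4}$, uniformly in time,
for non-adaptive SGHMC. The general frameworks of \cite{SS,LWY} also take uniform
moment control of the scheme as an input. Our recursion removes this step. Absorbing
the constant of a weak triangle inequality by a long window is an idea from \cite{HMS}.
For the role of two time scales in Langevin-based likelihood estimation, see
\cite{DDPV,AOS}.

\section{The Adaptive SGHMC Algorithm}

\subsection{The Recursion}

Let $F(z,\theta)=-\log\pi(z|\theta)$ for $z\in\R^d$ and $\theta\in\R^{d_\theta}$.
The recursion analyzed in Section 3.2 of \cite{LSL} has two steps.
\begin{itemize}
\item[(i)] ({\it Sampling}) With friction $\eta>0$, inverse temperature $\beta>0$ and
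independent $e_k\sim N(0,I_d)$,
\begin{equation}\label{eq:sample}
\begin{split}
v_{k+1}&=(1-\epsilon_{k+1}\eta)v_k
 -\epsilon_{k+1}\{\nabla_zF(Z_k,\theta_k)+\xi_{k+1}\}
 +\sqrt{2\eta\epsilon_{k+1}/\beta}\;e_{k+1},\\
Z_{k+1}&=Z_k+\epsilon_{k+1}v_k.
\end{split}
\end{equation}
\item[(ii)] ({\it Parameter updating})
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\gamma_{k+1}\{H(Z_{k+1},\theta_k)+\zeta_{k+1}\}.
\end{equation}
\end{itemize}
Here $\xi_{k+1}$ and $\zeta_{k+1}$ are the errors caused by a fresh, independent
mini-batch. The proofs in \cite{LSL} are written for $\zeta=0$. The initial state is
square integrable and independent of the later noise. The step sizes are
\begin{equation}\label{eq:steps}
\epsilon_k=\frac{C_\epsilon}{c_e+k^\alpha},\qquad
\gamma_k=\frac{C_\gamma}{c_g+k^\alpha},\qquad
\alpha\in(0,1),\quad C_\epsilon,C_\gamma>0,\quad c_e,c_g\ge0.
\end{equation}

\noindent{\it Notations:} We write $w=(z,v)$ and
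\[
W_k=(Z_k,v_k),\quad x_k=\theta_k-\theta^*,\quad a_k=\E\|x_k\|^2,\quad
U_k=1+\|W_k\|+\|x_k\|,\quad T_k=\sum_{j=1}^k\epsilon_j.
\]
Let $\mu_k$ be the law of $W_k$, and let
$\pi\propto\exp\{-\beta(F(z,\theta^*)+\|v\|^2/2)\}$ be its target. Let $\E_k$ denote
expectation given the history up to iteration $k$. Let $\cT_{\theta,k}$ be the
transition kernel of \eqref{eq:sample} with parameter $\theta$ and step $\epsilon_k$.

\subsection{The Assumptions}\label{sec:ass}

We number the assumptions as in \cite{LSL} and retain only the parts that we use.

\begin{assumption} $F\ge0$. \end{assumption}

\begin{assumption}[Smoothness]
$\nabla_zF$ and $H$ are $M$-Lipschitz in each of $z$ and $\theta$.
\end{assumption}

\begin{assumption}[Dissipativity]
$\langle z,\nabla_zF(z,\theta^*)\rangle\ge m\|z\|^2-b$ for some $m>0$ and $b\ge0$.
\end{assumption}

\begin{assumption}[Gradient noise]
For every value of the current state, $\E_k\xi_{k+1}=0$, $\E_k\zeta_{k+1}=0$ and
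$\E_k(\|\xi_{k+1}\|^2+\|\zeta_{k+1}\|^2)\le C_0U_k^2$, where $C_0$ is a constant.
\end{assumption}

\begin{assumption}[Mean field]
$h(\theta^*)=0$ and
$\langle\theta-\theta^*,h(\theta)\rangle\le-\delta\|\theta-\theta^*\|^2$ for some
$\delta>0$.
\end{assumption}

\begin{assumption}[Poisson equation]
There is a constant $\varsigma_2$ such that, for each $\theta$ and $k$, some function
$u=u_{\theta,k}$ satisfies
\[
u(w)-\cT_{\theta,k}u(w)=H(z,\theta)-h(\theta),\qquad
\|u(w)\|\le\varsigma_2(1+\|w\|)\qquad\text{for all }w.
\]
\end{assumption}

\begin{assumption}[Initialization] $\E\|W_0\|^4<\infty$. \end{assumption}

In three places we follow the proof in \cite{LSL} where the printed assumptions are
inconsistent with it or silent.
\begin{itemize}
\item[(a)] B5 is printed with the opposite sign, while the proof subtracts $\gamma H$
instead of adding it. With the printed signs, $H=\theta-\theta^*$ would be a
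counterexample.
\item[(b)] B4 is printed as a bound on the mean square error. The proof also uses
unbiasedness, when it discards the cross terms, as does \cite{Gao}.
\item[(c)] B6 is printed without naming the kernel. The martingale decomposition taken
from \cite{Deng} requires it to be the kernel of the sampling step.
Section \ref{sec:scope} shows that the theorem is false if an unrelated kernel is
allowed.
\end{itemize}
In other respects we assume less than \cite{LSL}. For instance, $u$ may depend on $v$
and $k$ and need not be continuous in $\theta$, the constant $C_0$ is arbitrary, and a
fourth moment replaces the exponential moment of the initial law.

\section{Convergence Analysis}

\begin{theorem}\label{thm:theta}
Under Assumptions B1--B6 and \eqref{eq:steps}, there is a constant $\lambda_0$ such that
\[
\E\|\theta_k-\theta^*\|^2\le\lambda_0\gamma_k\qquad\text{for all }k\ge1.
\]
\end{theorem}

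This is Theorem 3.1 of \cite{LSL}, with $k_0=0$. In the next statement, the semimetric
$\cH$ and the constants $C_*,\mu_*$ are those of \cite{EGZ}, as in \cite{LSL}. They are
recalled in Lemma \ref{lem:EGZ}.

\begin{theorem}\label{thm:Z}
Suppose Assumptions B1--B4 and B7 hold, and let $\epsilon_k$ be as in \eqref{eq:steps}.
\begin{itemize}
\item[(i)] There are $C,\kappa>0$ such that, for any sequence $\{\gamma_k\}$ and all
$k\ge0$,
\begin{equation}\label{eq:general}
\cW(\mu_k,\pi)\le C_*\sqrt{\cH(\mu_0,\pi)}\,e^{-\mu_*T_k}+C\big(R_k^{1/2}+R_k^{1/4}\big),
\end{equation}
where $R_k=\sum_{j=0}^{k-1}e^{-\kappa(T_k-T_j)}\epsilon_{j+1}(\epsilon_{j+1}+a_j)$.
\item[(ii)] If the hypotheses of Theorem \ref{thm:theta} also hold, then for all $k\ge2$,
\begin{equation}\label{eq:special}
\cW(\mu_k,\pi)\le C_*\sqrt{\cH(\mu_0,\pi)}\,e^{-\mu_*T_k}
+\sqrt{C_5}\Big\{\tilde C(k)^{1/2}+\big(\tilde C(k)/2\big)^{1/4}\Big\},
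\end{equation}
where
$\tilde C(k)=C_2\sum_{j=1}^{k-1}\epsilon_{j+1}\gamma_j+C_4\sum_{j=1}^{k-1}\epsilon_{j+1}^2$
and $C_2,C_4,C_5$ are constants. For each $\{\gamma_k\}$, the right side becomes as small
as desired on choosing first $T_k$ large and then $\epsilon_1$ small. Moreover, for fixed
step size sequences, $\cW(\mu_k,\pi)=O(k^{-\alpha/4})$.
\end{itemize}
\end{theorem}

Theorem 3.2 of \cite{LSL} is \eqref{eq:special} with $C_5\log T_k$ in place of $C_5$ and
with three further nonnegative terms. The terms $C_1T_k^2\sum_j\epsilon_{j+1}^2$ and
$C_3\varsigma T_k$ are added to $\tilde C(k)$, where $\varsigma$ measures the gradient
noise, and $(C_6T_k\sum_j\epsilon_{j+1}^2)^{1/2}$ is added to the bound. That form
presupposes $\log T_k>0$ and nonempty sums. On this range it follows from
\eqref{eq:special} by enlarging $C_5$, since $T_k$ increases, and no enlargement is needed
once $T_k\ge e$. The proofs are in the supplementary material.

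\section{Scope of the Poisson Equation Assumption}\label{sec:scope}

This section is not needed for the proofs of Theorems \ref{thm:theta} and \ref{thm:Z}.

\subsection{Step Sizes of the Same Order}

Lemma \ref{lem:poisson} shows that B6 forces $H(z,\theta)=h(\theta)$. This fails for a
StoNet, whose score for a first-layer bias is a nonconstant affine function of the latent
variables. No other reading of B6 would help, because the conclusion of
Theorem \ref{thm:theta} itself forces the same identity at $\theta^*$.

\begin{proposition}\label{prop:nec}
Suppose Assumptions B1--B4, B7 and \eqref{eq:steps} hold. If $a_k\to0$, then
$H(z,\theta^*)=0$ for all $z$.
\end{proposition}

For example, let $Z\sim N(\theta,2)$ and $Y|Z\sim N(Z,2)$, observe $Y=0$, and take
$\beta=1$ and exact gradients. Then
\begin{equation}\label{eq:example}
F=\tfrac12(z-\theta/2)^2+\tfrac12\log(2\pi),\qquad H=\tfrac12(z-\theta),\qquad
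h=-\theta/4,\qquad\theta^*=0.
\end{equation}
Assumptions B1--B5 hold. The function $u=z/2$ solves the Poisson equation, with all the
bounds required in \cite{LSL}, for the kernel that draws independently from
$\pi(\cdot|\theta)$. Nevertheless, by Proposition \ref{prop:nec}, $\theta_k$ does not
converge to $\theta^*$ in mean square.

\subsection{Smaller Parameter Steps}

The sampler takes about $1/\epsilon_k$ steps per unit of time, so a solution of its Poisson
equation should be allowed to have size $1/\epsilon_k$.

\begin{theorem}\label{thm:two}
Suppose Assumptions B1--B5 and B7 hold. In \eqref{eq:steps}, replace the exponent of
$\gamma_k$ by $\alpha'\in(\alpha,1)$. Suppose there are a Lipschitz function
$\phi(w,\theta)$ and a constant $C$ such that $u=\phi(\cdot,\theta)/\epsilon_k$ satisfies
\begin{equation}\label{eq:scaled}
\|u(w)-\cT_{\theta,k}u(w)-H(z,\theta)+h(\theta)\|
\le C\sqrt{\epsilon_k}\,(1+\|w\|+\|\theta-\theta^*\|)
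\end{equation}
for all $w,\theta,k$. Then $a_k=O(k^{-p})$ and $\cW(\mu_k,\pi)=O(k^{-p/4})$, where
$p=\min(\alpha,\alpha'-\alpha)$.
\end{theorem}

In example \eqref{eq:example}, the choice $\phi=(\eta z+v)/2$ makes the left side of
\eqref{eq:scaled} zero, so the smaller parameter steps restore convergence.

\section{Conclusion}

We have derived the convergence theorem of \cite{LSL} from a telescoping sum, Gronwall's
inequality and the contraction of the Langevin diffusion. The argument gives a Wasserstein
error that vanishes along a single run, and needs only second moments of the gradient
noise. It also shows that the step sizes \eqref{eq:steps} must be changed when
$H(\cdot,\theta^*)$ is not constant. Theorem \ref{thm:two} gives one way to do so. We have
not verified its global hypotheses for a general StoNet.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
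\renewcommand{\thesection}{S\arabic{section}}

\noindent{\large\bf Supplementary Material}

\medskip\noindent
Section \ref{sec:main} contains the whole proof of the convergence theorem.
Section \ref{sec:extra} proves the results of Section \ref{sec:scope}. The letter $C$
denotes a constant that may change from line to line but does not depend on the iteration.
By B2 and B4, all iterates are square integrable, and
\begin{equation}\label{eq:onestep}
\E_k\|W_{k+1}-W_k\|^2\le C\epsilon_{k+1}U_k^2.
\end{equation}

\section{Proofs of Theorem \ref{thm:theta} and Theorem \ref{thm:Z}}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:theta}}

\begin{lemma}\label{lem:poisson}
Under B2, B4 and B6, $H(z,\theta)=h(\theta)$ for all $z$ and $\theta$.
\end{lemma}

\begin{proof}
Fix $\theta$, $w=(z,v)$ and an integer $N\ge1$. Let $W_i'=(Z_i',v_i')$ be the chain with the
fixed kernel $\cT_{\theta,k}$, started at $w$. Summing the Poisson equation along it gives
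\[
\Big\|\sum_{i=0}^{N-1}\E\{H(Z_i',\theta)-h(\theta)\}\Big\|
=\|u(w)-\E u(W_N')\|\le\varsigma_2(2+\|w\|+\E\|W_N'\|).
\]
Let $k\to\infty$. By \eqref{eq:onestep} and induction on $i$, $W_i'\to w$ in $L^2$ for each
$i\le N$. As $H$ is Lipschitz, $N\|H(z,\theta)-h(\theta)\|\le2\varsigma_2(1+\|w\|)$. Now let
$N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:theta}]
By Lemma \ref{lem:poisson}, $x_k=x_{k-1}+\gamma_k\{h(\theta_{k-1})+\zeta_k\}$ and
$\|h(\theta)\|\le M\|\theta-\theta^*\|$. Squaring and using B4 and B5,
\begin{equation}\label{eq:a}
a_k\le(1-2\delta\gamma_k+M^2\gamma_k^2)\,a_{k-1}+\gamma_k^2\,\E\|\zeta_k\|^2.
\end{equation}
If $\zeta=0$, as in the proof of \cite{LSL}, then
$a_k\le Ca_0\exp(-\delta\sum_{j\le k}\gamma_j)$. This is $O(\gamma_k)$, because
$\sum_{j\le k}\gamma_j\asymp k^{1-\alpha}$.

For general $\zeta$ we use \eqref{eq:moment} below, which is proved from B1--B4 alone. It
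gives $\E\|\zeta_k\|^2\le C(1+\max_{j<k}a_j)$, so the next lemma applies to \eqref{eq:a}
with $p=\alpha$.
\end{proof}

\begin{lemma}[A variant of Chung's lemma \cite{Chung}]\label{lem:chung}
Let $p>0$, $\gamma_k\to0$ and $k\gamma_k\to\infty$. If nonnegative numbers $f_k$ satisfy
\[
f_k\le(1-\delta\gamma_k)f_{k-1}+C\gamma_kk^{-p}\big(1+\max_{j<k}f_j\big),\qquad k\ge1,
\]
then $f_k\le\Lambda k^{-p}$ for $k\ge1$, where $\Lambda$ depends only on
$f_0,C,\delta,p$ and $\{\gamma_k\}$.
\end{lemma}

\begin{proof}
Once $\delta\gamma_k\le1$ and $2Ck^{-p}\le\delta$, we have
$f_k\le\max(1,f_0,\dots,f_{k-1})$. So $f_k$ is bounded, and the last term is at most
$C'\gamma_kk^{-p}$. If $\Lambda\ge2C'/\delta$ and $f_{k-1}\le\Lambda(k-1)^{-p}$, then
$f_k\le\Lambda(k-1)^{-p}(1-\delta\gamma_k/2)\le\Lambda k^{-p}$ for all $k$ beyond an index
that does not depend on $\Lambda$. Enlarge $\Lambda$ to cover the earlier indices.
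\end{proof}

\subsection{Proof of Theorem \ref{thm:Z}}

The three lemmas of this subsection use only B1--B4. Put $F_*=F(\cdot,\theta^*)$. Let $P_t$
and $\cL$ be the semigroup and the generator of the Langevin diffusion
\begin{equation}\label{eq:sde}
dX_t=g(X_t)\,dt+\sqrt{2\eta/\beta}\,(0,dB_t),\qquad g(z,v)=(v,-\eta v-\nabla F_*(z)).
\end{equation}
Its drift is Lipschitz and it leaves $\pi$ invariant. We quote the following from Lemma 2.2,
(2.8)--(2.11), Theorem 2.3 and Corollary 2.6 of \cite{EGZ}, with their $U=\beta F_*$,
$u=1/\beta$ and $\gamma=\eta$.

\begin{lemma}[\cite{EGZ}]\label{lem:EGZ}
Suppose $F_*\ge0$ has a Lipschitz gradient and
$\frac12\langle z,\nabla F_*(z)\rangle\ge\lambda(F_*(z)+\eta^2\|z\|^2/4)-A/\beta$ for some
$\lambda\in(0,1/4]$ and $A>0$. Then the function
\[
\cV(w)=\beta F_*(z)+\tfrac{\beta}{4}\big(\|\eta z+v\|^2+\|v\|^2-\lambda\eta^2\|z\|^2\big)\ge0
\]
satisfies $1+\cV\asymp1+\|w\|^2$ and $\cL\cV\le\eta(d+A-\lambda\cV)$. Moreover, there are
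constants $C_*,\mu_*>0$ and a semimetric
$\rho(w,y)\asymp(1\wedge\|w-y\|)(1+\|w\|^2+\|y\|^2)$ whose optimal transport cost $\cH$
satisfies, for all laws $\mu,\nu$ and all $t\ge0$,
\[
\cH(\mu P_t,\nu P_t)\le e^{-2\mu_*t}\cH(\mu,\nu),\qquad
\cW(\mu P_t,\nu P_t)\le C_*\sqrt{\cH(\mu,\nu)}\,e^{-\mu_*t}.
\]
\end{lemma}

The hypothesis holds for small $\lambda$ by B3, since B2 gives $F_*\le C(1+\|z\|^2)$. Also
$\cL\cV^2=2\cV\cL\cV+(2\eta/\beta)\|\nabla_v\cV\|^2\le C-\eta\lambda\cV^2$. By It\^o's
formula, if the initial fourth moment of the diffusion is finite, then its fourth moment is
bounded uniformly in time.

The next lemma is the usual strong error estimate for an Euler scheme.

\begin{lemma}[One window]\label{lem:window}
Let $j<l$ and $t=T_l-T_j\le L$. Put $s=\sum_{i=j}^{l-1}\epsilon_{i+1}^2$ and
$q=s+\sum_{i=j}^{l-1}\epsilon_{i+1}a_i$. Then, for a constant $C$ depending only on $L$ and
the model,
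\[
\cW^2(\mu_l,\mu_jP_t)\le C\big(q+s\,\E\|W_j\|^2\big).
\]
\end{lemma}

\begin{proof}
Realize $\sqrt{\epsilon_{i+1}}\,e_{i+1}$ as $B_{T_{i+1}}-B_{T_i}$, and solve \eqref{eq:sde}
from $X_{T_j}=W_j$. Put $Q=1+\E\|W_j\|^2$. Since $g$ is Lipschitz, $\E\|X_r\|^2\le CQ$ and
$\E\|X_r-X_{r'}\|^2\le CQ|r-r'|$ on $[T_j,T_l]$. For $j\le n\le l$, the Brownian terms cancel
in $\Delta_n=W_n-X_{T_n}$, leaving
\[
\Delta_n=\sum_{i=j}^{n-1}\epsilon_{i+1}\{g(W_i)-g(X_{T_i})+\omega_i\}
+\sum_{i=j}^{n-1}\int_{T_i}^{T_{i+1}}\{g(X_{T_i})-g(X_r)\}\,dr
-\sum_{i=j}^{n-1}\epsilon_{i+1}(0,\xi_{i+1}),
\]
where $\omega_i=(0,\nabla F_*(Z_i)-\nabla_zF(Z_i,\theta_i))$ has norm at most $M\|x_i\|$. By
the Cauchy--Schwarz inequality, the first sum has mean square at most
$C\sum_i\epsilon_{i+1}(\E\|\Delta_i\|^2+a_i)$, and the second at most $CQs$. The third has
orthogonal terms, so by B4 its mean square is at most
$C\sum_i\epsilon_{i+1}^2(Q+\E\|\Delta_i\|^2+a_i)$. As $\epsilon_{i+1}\le L$,
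\[
\E\|\Delta_n\|^2\le C(q+Qs)+C\sum_{i=j}^{n-1}\epsilon_{i+1}\E\|\Delta_i\|^2.
\]
The discrete Gronwall inequality and $s\le q$ finish the proof.
\end{proof}

\begin{lemma}[All times]\label{lem:track}
Let $\nu_0$ have a finite fourth moment, and put $\nu_t=\nu_0P_t$. There are $C,\kappa>0$
such that, for all $k\ge0$,
\begin{equation}\label{eq:track}
\cW^2(\mu_k,\nu_{T_k})\le C\big\{\cH(\mu_0,\nu_0)+R_k+\sqrt{R_k}\big\}.
\end{equation}
The constants do not depend on $\{\gamma_k\}$. They do not depend on $\{\epsilon_k\}$ either,
once $\epsilon_1$ is small enough.
\end{lemma}

\begin{proof}
Let $\cD$ be the optimal transport cost for
\[
\chi(w,y)=\|w-y\|^2+(1\wedge\|w-y\|)(1+\|y\|^2).
\]
The weight involves only $y$, which will be the state of the diffusion. The inequalities
$\|w\|^2\le2\|w-y\|^2+2\|y\|^2$ and $\|w-y\|^2\le2\|w\|^2+2\|y\|^2$ show that
$\chi\asymp\rho$. Hence $\cD(\mu P_t,\nu P_t)\le Ke^{-2\mu_*t}\cD(\mu,\nu)$ for some $K\ge1$.
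For any three points,
\begin{equation}\label{eq:triangle}
\chi(w,y)\le2\chi(w',y)+2\|w-w'\|^2+\|w-w'\|(1+\|y\|^2).
\end{equation}
Choose $\tau$ with $2Ke^{-2\mu_*\tau}=1/4$, and put $L=\tau+\max(1,\epsilon_1)$ and
$D_k=\cD(\mu_k,\nu_{T_k})$. Then $\cW^2(\mu_k,\nu_{T_k})\le D_k$, and therefore
$\E\|W_k\|^2\le C+2D_k$.

Consider a window as in Lemma \ref{lem:window}, and let $E=\cW^2(\mu_l,\mu_jP_t)$, so that
$E\le C(q+sD_j)$. Glue optimal couplings of $(\mu_l,\mu_jP_t)$ for $\cW$ and of
$(\mu_jP_t,\nu_{T_l})$ for $\cD$, and take expectations in \eqref{eq:triangle}. The
Cauchy--Schwarz inequality and the fourth moment bound for $\nu_{T_l}$ give
\[
D_l\le2Ke^{-2\mu_*t}D_j+2E+C\sqrt E.
\]
Since $\sqrt{D_j}\le1+D_j$ and $s\le\min(q,L\epsilon_{j+1})$, we obtain the closed recursion
\begin{equation}\label{eq:closed}
D_l\le\big(2Ke^{-2\mu_*t}+C\sqrt{\epsilon_{j+1}}\big)D_j+C(q+\sqrt q).
\end{equation}
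The coefficient of $D_j$ is always bounded by a constant. It is at most $1/2$ if $t\ge\tau$
and $j\ge j_*$, where $j_*$ is the first index with $C\sqrt{\epsilon_{j_*+1}}\le1/4$.

Working backwards from $T_k$, cut $[0,T_k]$ at grid points into windows numbered
$n=0,1,\dots$, closing each as soon as its length reaches $\tau$. All have length at most $L$,
and only the earliest can be shorter than $\tau$. Thus at most $j_*+1$ windows have a
coefficient above $1/2$. Write $q_n$ for the value of $q$ on window $n$, and put
$S=\sum_n2^{-n}q_n$. Iterating \eqref{eq:closed} and using the Cauchy--Schwarz inequality,
\[
D_k\le CD_0+C\sum_n2^{-n}(q_n+\sqrt{q_n})\le C\big(D_0+S+\sqrt S\big).
\]
An index $i$ in window $n$ has $T_k-T_i\le(n+1)L$, so $2^{-n}\le2e^{-\kappa(T_k-T_i)}$ with
$\kappa=(\log2)/L$. Hence $S\le2R_k$, which proves \eqref{eq:track}. The step sizes enter the
constants only through $L$ and $j_*$. For small $\epsilon_1$ these equal $\tau+1$ and $0$.
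\end{proof}

The weights in $R_k$ satisfy
$\sum_{j<k}e^{-\kappa(T_k-T_j)}\epsilon_{j+1}\le\int_0^{T_k}e^{-\kappa(T_k-r)}dr\le1/\kappa$.
Taking for $\nu_0$ the point mass at $0$ in Lemma \ref{lem:track}, we get the moment bound
used earlier:
\begin{equation}\label{eq:moment}
\E U_k^2\le C\big(1+\max_{j\le k}a_j\big).
\end{equation}
If $\{a_j\}$ is bounded, splitting the sum at $k/2$ also gives
\begin{equation}\label{eq:split}
R_k\le\kappa^{-1}\sup_{j\ge k/2}(\epsilon_{j+1}+a_j)+Cke^{-\kappa k\epsilon_k/2},
\end{equation}
and the last term decays faster than any power of $k$.

\begin{proof}[Proof of Theorem \ref{thm:Z}]
By B7 we may take $\nu_0=\mu_0$. Part (i) follows from
$\cW(\mu_k,\pi)\le\cW(\mu_k,\nu_{T_k})+\cW(\mu_0P_{T_k},\pi P_{T_k})$ and
Lemmas \ref{lem:track} and \ref{lem:EGZ}.

For part (ii), bound the exponential weights by one, and use $a_j\le\lambda_0\gamma_j$ and
$\epsilon_1\le2\epsilon_2$. For $k\ge2$ this gives $R_k\le\tilde C(k)$ with
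$C_2=\lambda_0+2a_0/\gamma_1$ and $C_4=5$, which proves \eqref{eq:special}. By
\eqref{eq:split}, $R_k=O(k^{-\alpha})$, which gives the rate.

Finally, fix $\{\gamma_k\}$. By Lemmas \ref{lem:chung} and \ref{lem:track}, the constants
$\lambda_0,C_2,C_5$ can be kept fixed as $\epsilon_1\to0$. Given $T>0$, let $k$ be the first
index with $T_k\ge T$. For every integer $J\ge1$,
\[
\sum_{j=1}^{k-1}\epsilon_{j+1}(\epsilon_{j+1}+\gamma_j)
\le(T+\epsilon_1)(\epsilon_1+\gamma_J)+J\epsilon_1\gamma_1.
\]
Letting $\epsilon_1\to0$ and then $J\to\infty$ shows that $\tilde C(k)\to0$. The remaining
term of \eqref{eq:special} is small when $T$ is large.
\end{proof}

\section{Proofs of Proposition \ref{prop:nec} and Theorem \ref{thm:two}}\label{sec:extra}

\subsection{Proof of Proposition \ref{prop:nec}}

\begin{proof}
If $a_k\to0$, then $\E U_k^2$ is bounded by \eqref{eq:moment}, and $\cW(\mu_k,\pi)\to0$ by
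\eqref{eq:general} and \eqref{eq:split}. Fix $t>0$, and let $l=l(k)$ be the first index with
$\Gamma:=\sum_{j=k}^{l-1}\gamma_{j+1}\ge t$, so that $\Gamma\to t$ as $k\to\infty$. By
\eqref{eq:update},
\[
\Gamma H(Z_k,\theta^*)=(x_l-x_k)-\sum_{j=k}^{l-1}\gamma_{j+1}\zeta_{j+1}
-\sum_{j=k}^{l-1}\gamma_{j+1}\{H(Z_{j+1},\theta_j)-H(Z_k,\theta^*)\}.
\]
The first term tends to zero in $L^2$, and the second has mean square at most
$C\gamma_k\Gamma$. As $\epsilon_j\le C\gamma_j$, we have $\|Z_{j+1}-Z_k\|_{L^2}\le C\Gamma$ for
$k\le j<l$. So the third term has $L^2$ norm at most $C\Gamma^2+o(1)$. In the limit,
$t\,\|H(\cdot,\theta^*)\|_{L^2(\pi)}\le Ct^2$, with $C$ independent of $t$. Letting $t\to0$
shows that $H(\cdot,\theta^*)=0$ $\pi$-almost everywhere. It vanishes everywhere, because it
is continuous and $\pi$ has a positive density.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
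We correct the iterate by the solution of the Poisson equation, a classical device
\cite{BMP}. Put $r_k=\gamma_k/\epsilon_k$ and $y_k=x_k+r_{k+1}\phi(W_k,\theta_k)$. Then
$r_k\to0$ and $|r_{k+1}-r_k|\le Cr_k/k\le Cr_k\gamma_k$. Write $\epsilon,\gamma,r$ for the
values at index $k+1$. We have
\[
y_{k+1}-y_k=\gamma\{H(Z_{k+1},\theta_k)+\zeta_{k+1}\}
+r\{\phi(W_{k+1},\theta_k)-\phi(W_k,\theta_k)\}+G_k,
\]
where
\[
G_k=r\{\phi(W_{k+1},\theta_{k+1})-\phi(W_{k+1},\theta_k)\}
+(r_{k+2}-r)\phi(W_{k+1},\theta_{k+1}).
\]
Since $\phi$ is Lipschitz and $\E_k\|\theta_{k+1}-\theta_k\|^2\le C\gamma^2U_k^2$, we get
$\E_k\|G_k\|^2\le C(r\gamma U_k)^2$. Now use \eqref{eq:scaled}, \eqref{eq:onestep},
$\|Z_{k+1}-Z_k\|\le\epsilon U_k$ and $r\epsilon=\gamma$ to obtain
\[
\|\E_k(y_{k+1}-y_k)-\gamma h(\theta_k)\|\le C\gamma(\sqrt\epsilon+r)U_k,\qquad
\E_k\|y_{k+1}-y_k\|^2\le C\gamma rU_k^2.
\]
Taking $w=0$ and $k=1$ in \eqref{eq:scaled} shows that
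$\|h(\theta)\|\le C(1+\|\theta-\theta^*\|)$. As $\|y_k-x_k\|\le CrU_k$, B5 gives
$\langle y_k,h(\theta_k)\rangle\le-\delta\|y_k\|^2+CrU_k^2$. Expanding the square and applying
Young's inequality to the cross term, we find that $f_k=\E\|y_k\|^2$ satisfies
\[
f_{k+1}\le(1-\delta\gamma)f_k+C\gamma(r+\epsilon)\,\E U_k^2.
\]
By \eqref{eq:moment},
\begin{equation}\label{eq:back}
a_j\le2f_j+Cr_{j+1}^2\big(1+\max_{i\le j}a_i\big).
\end{equation}
Since $Cr_{j+1}^2\le1/2$ for all but finitely many $j$, taking maxima yields
$\max_{j\le k}a_j\le C(1+\max_{j\le k}f_j)$. The same bound then holds for $\E U_k^2$. As
$r_k+\epsilon_k=O(k^{-p})$, Lemma \ref{lem:chung} gives $f_k=O(k^{-p})$, and \eqref{eq:back}
gives $a_k=O(k^{-p})$. The Wasserstein rate follows from \eqref{eq:general} and
\eqref{eq:split}.
\end{proof}

\end{document}
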